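# The Worst-Case Rate of MGUP-Adam: Matching Bounds over All Step-Size and Momentum Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

The MGUP policy of Chang and Yuan multiplies each coordinate of Adam's step by $\alpha$ or by $\gamma<\alpha$, according to how well the momentum agrees with the current stochastic gradient. Their convergence bound is of order $(\kappa M/\epsilon)^6\log T/\sqrt T$, where $\kappa=\alpha/\gamma$, $M$ bounds the stochastic gradients, and $\epsilon$ is Adam's stability term. We show that, for $\kappa\ge4$, a selected fraction of at most one half, and large $T$, the dimension-free worst-case rate of the optimally tuned method is

$$\Theta\Big(\kappa\Big(1+\frac{\sigma}{\epsilon}\Big)\,\sigma\sqrt{\frac{L\Delta}{T}}\Big).$$

Here $\sigma^2$ is the noise variance, $L$ the smoothness constant and $\Delta$ the initial gap. The upper bound holds for every mask with values in $[\gamma,\alpha]$ and needs no bound on the gradients. The lower bound holds for the tensor-wise top-$K$ rule itself, against every deterministic schedule of step sizes and momentum parameters. We also give a two-dimensional counterexample to the high-probability rate claimed for fixed momentum, and prove a high-probability rate for growing momentum.

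## 1 Introduction

Several recent optimizers reweight a momentum step after comparing it with the newest gradient. Cautious optimizers [1] drop the coordinates on which the two disagree. MGUP [2] ranks the coordinates by agreement, enlarges the step on a fixed fraction of them, and shrinks it on the others. In both methods the mask depends on the same sample as the step, so unbiased gradients do not give unbiased updates.

Chang and Yuan [2, Theorem 4.1] prove that MGUP-Adam converges in expectation when $\beta_{1,t}=1-t^{-1/2}$, however the mask is selected. Their theorem assumes $\|\nabla f(x;\xi)\|\le M$, and its constant grows as $(\kappa M/\epsilon)^6$. Their Theorem 4.2 states a similar rate with high probability for a fixed $\beta_1$. Neither comes with a lower bound, which leaves the following question.

> *How much does the mask really cost in the worst case, and can a schedule of step sizes and momentum parameters avoid that cost?*

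The cost is the factor $\Lambda=\kappa(1+\sigma/\epsilon)$, and no schedule avoids it. Our contributions are as follows.

- **Upper bounds.** We reduce the sixth power to the first and remove the bounded-gradient assumption, for all masks and all $\beta_2$ (Theorem 4.1). Under sub-Gaussian noise we obtain the rate $T^{-1/2}$ with high probability (Theorem 4.2).
- **A matching lower bound.** For every schedule we construct a problem on which the top-$K$ rule is slow by the factor $\Lambda$ (Theorem 4.3). This is the main technical result. It also shows that a fixed $\beta_1$ near one leaves an error of exact order $\Lambda(1-\beta_1)\sigma^2$.
- **A correction.** For each fixed $\beta_1$, one problem in dimension two defeats all step sizes and all $\beta_2$ (Proposition 4.4). Thus [2, Theorem 4.2] does not hold as stated.

| Result | Gradient bound $M$ | Factor multiplying $T^{-1/2}$, for fixed $L,\Delta,\sigma$ |
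|---|---|---|
| Chang and Yuan [2] | required | $(\kappa M/\epsilon)^6\log T$ |
| Guo et al. [3], applied to masks | required | $(\kappa(1+M/\epsilon))^{5/4}$ |
| Theorem 4.1(a) | required | $\kappa(1+M/\epsilon)$ |
| Theorem 4.1(b) | not required | $\kappa(1+\sigma/\epsilon)$ |
| Theorem 4.3 (lower bound) | satisfied with $M=\sigma$ | $\kappa(1+\sigma/\epsilon)$ |

The first three rows bound the mean squared gradient norm. The fourth bounds the square of the mean norm. The lower bound applies to both.

## 2 Related Work

We consider

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\mathbb E_\xi[f(x;\xi)],$$

with $f$ smooth and possibly nonconvex. Under bounded variance, the optimal rate for the squared gradient norm is $\sigma\sqrt{L\Delta/T}$, and SGD attains it [4]. The factor $\Lambda$ therefore measures the loss against an optimal method.

**Upper bounds.** For unmasked Adam, fixed momentum is enough, and the dependence on $\epsilon$ can be mild at the price of a dependence on $d$ [5, 6]. Those proofs use cancellations of the noise that a sample-dependent mask destroys.

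Guo et al. [3] instead treat the momentum as an estimate of the gradient, and allow any coordinate-wise scaling in an interval $[c_l,c_u]$. Their argument covers masks when the gradients are bounded. It already removes the logarithm by tuning to the horizon, with a factor $(c_u/c_l)^{5/4}$, and is the best earlier bound we know for this setting. Li, Dong and Lin [7] obtain an $\ell_1$ rate for unmasked Adam and AdamW without bounded gradients. Our upper bounds use the tracking argument of [3] and two ideas from [7]: keeping the descent inequality in the preconditioned norm, and bounding the denominator by the descent it produces.

**Alignment-based methods.** The descent theory of cautious optimizers [1] is deterministic. Magma [8] and AGAM [9] have stochastic guarantees for different updates, based on random block masks and continuous tensor-wise gates.

**Lower bounds.** Skewed noise has been used against Adam since Reddi et al. [10]. Recent examples for the unmasked method include [11, 12]. Drori and Shamir [13] prove lower bounds for SGD with arbitrary step sizes by prescribing a trajectory and fitting a smooth function to it. Crawshaw and Liu [14] use this approach for adaptive methods, and we follow it too. The new part of our construction makes the top-$K$ rule raise the objective in some coordinates as fast as it lowers the objective in others.

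## 3 The Method

Fix $\epsilon>0$, $\beta_2\in[0,1)$ and $0<\gamma\le\alpha$. A *schedule* is a deterministic sequence of step sizes $\eta_t>0$ and weights $a_t=1-\beta_{1,t}\in(0,1]$. Starting from $x_1$ and $m_0=v_0=0$, the method of [2] without weight decay repeats three steps.

▶ **Step 1: Moments.** Draw a fresh sample $\xi_t$, set $g_t=\nabla f(x_t;\xi_t)$, and compute coordinate-wise

$$m_t=(1-a_t)m_{t-1}+a_tg_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad b_t=\sqrt{v_t}+\epsilon .$$

▶ **Step 2: Mask.** Coordinate $i$ has score $m_{t,i}g_{t,i}/b_{t,i}$. In a parameter tensor with $d'$ entries, the $K=\lfloor\tau d'\rfloor$ entries of highest score are *selected*, with ties broken by index. They receive $\phi_{t,i}=\alpha$, and the others receive $\phi_{t,i}=\gamma$.

▶ **Step 3: Update.** Set $x_{t+1}=x_t-\eta_t\,\phi_t\odot m_t/b_t$.

**Remark 3.1.** The bias correction in [2] is a deterministic factor in $\eta_t$, so it is covered. MGUP is proposed as an intra-layer rule, while its pseudocode ranks a single vector. We treat both one tensor and several. The default parameters are $\tau=\gamma=1/\alpha=1/2$, so that $\kappa=4$.

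We call a mask *admissible* if $\phi_t\in[\gamma,\alpha]^d$ is any measurable function of $\xi_1,\dots,\xi_t$.

## 4 Convergence Analysis

Norms are Euclidean unless marked. Throughout, $\kappa=\alpha/\gamma$ and $\Lambda=\kappa(1+\sigma/\epsilon)$.

**Assumption 4.1.** $f(x_1)-f^*\le\Delta$, where $f^*=\inf f$.

**Assumption 4.2.** $\nabla f$ is $L$-Lipschitz.

**Assumption 4.3.** For all $x$, $\mathbb E\nabla f(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

We use two schedules. The first is constant, and the second has the form used in [2].

$$
\begin{aligned}
\text{(S1)}\quad&a_t=a, &\eta_t&=\frac{\epsilon a}{2\alpha L}, &R_T&=\frac{8L\Delta}{aT}+2a\sigma^2;\\
\text{(S2)}\quad&a_t=t^{-1/2}, &\eta_t&=\frac{\epsilon}{3\alpha L\sqrt t}, &R_T&=\frac{12L\Delta+2\sigma^2\log(eT)}{\sqrt T}.
\end{aligned}
$$

For $T\ge4L\Delta/\sigma^2$, the choice $a=a_*:=2\sqrt{L\Delta/(\sigma^2T)}$ in (S1) gives $R_T=8\sigma\sqrt{L\Delta/T}$.

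**Theorem 4.1.** *Let Assumptions 4.1–4.3 hold. Use (S1) or (S2), any $\beta_2\in[0,1)$ and any admissible mask.*

*(a) If $\|g_t\|_\infty\le M$ almost surely for all $t$, then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\kappa\Big(1+\frac M\epsilon\Big)R_T .$$

*(b) With no bound on the gradients,*

$$\Big(\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|\Big)^2\le2\Lambda R_T+2\Big(\frac{\kappa R_T}{\epsilon}\Big)^2 .$$

**Remark 4.1.** The proof of [2, Theorem 4.1] normalizes $\alpha=1$. Maximizing its constant $\varepsilon_2$ over the free parameter $\rho$ gives $\varepsilon_2\le(\epsilon/(\kappa M))^6/(80L)$. The leading term of that bound is therefore at least of order $(\kappa M/\epsilon)^6(L\Delta+\sigma^2\log T)/\sqrt T$. Part (a) with (S2) improves the exponent under the same assumptions and the same momentum schedule.

For the high-probability bound we assume light tails.

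**Assumption 4.4.** For all $x$, $\mathbb E\exp(\|\nabla f(x;\xi)-\nabla f(x)\|^2/\sigma^2)\le e$.

**Theorem 4.2.** *Let Assumptions 4.1–4.4 hold, let $\delta\in(0,1)$, and let*

$$T\ge\max\Big\{\frac{4L\Delta}{\sigma^2},\ \frac{49\sigma^2\log^2(3/\delta)}{L\Delta}\Big\}.$$

*Use (S1) with $a=a_*$ and any admissible mask. With probability at least $1-\delta$,*

$$\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2\le16\kappa\Big(1+\frac{\sigma\sqrt{1+(1-\beta_2)\log(3T/\delta)}+4\sqrt{L\Delta}}{\epsilon}\Big)\sigma\sqrt{\frac{L\Delta}{T}} .$$

We now show that the leading term of Theorem 4.1 cannot be improved.

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Fix $L,\Delta,\sigma,\epsilon>0$, $\beta_2\in[0,1)$, $\tau\in(0,1/2]$ and $\kappa\ge4$. Consider either of two layouts:*

1. *a single tensor, with $\Lambda'=\kappa+\sigma/\epsilon$;*
2. *three tensors, two of which are scalars, with $\Lambda'=\Lambda$.*

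*There is $\mu_0>0$, depending only on the fixed parameters, such that the following holds for every $T$ and every schedule. Some problem with that layout satisfies Assumptions 4.1–4.4 and $\|\nabla f(x;\xi)\|\le\sigma$, and on it the top-$K$ method has, with probability at least $1/2$,*

$$\min_{t\le T}\|\nabla f(x_t)\|^2\ge\Lambda'\min\Big\{c\,\sigma\sqrt{\frac{L\Delta}{T}},\ \mu_0^2\Big\}.$$

*If $\beta_{1,t}\equiv\beta_1$, the statement also holds with $(1-\beta_1)\sigma^2$ in place of $\sigma\sqrt{L\Delta/T}$.*

**Remark 4.2 (the exact rate).** Fix the parameters of Theorem 4.3 and let $T$ be large. Take the best schedule and then the worst problem, including its tensor layout.

- The quantity in Theorem 4.1(b) is $\Theta(\Lambda\sigma\sqrt{L\Delta/T})$, with absolute constants. So is the quantity in Theorem 4.1(a), over problems with $M=\sigma$.
- For a single tensor the bounds match whenever $\kappa$ or $\sigma/\epsilon$ is bounded by an absolute constant. This includes the default $\kappa=4$.
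- For a fixed $\beta_1$ sufficiently close to one, both quantities level off at $\Theta(\Lambda(1-\beta_1)\sigma^2)$.

**Remark 4.3 (idea of the lower bound).** Some coordinates carry a squared gradient of order $\Lambda'\mu^2$ but descend as if it were only $\mu^2$. Two further blocks give this descent back. If the momentum averages fewer than about $\sigma^2/\mu^2$ samples, the mask turns its fluctuations into an uphill drift. If it averages more, it cannot follow a slope that alternates quickly, and the mask makes the iterate climb faster than it descends. Net progress is then limited to about $\mu^2/L$ per $\sigma^2/\mu^2$ steps.

The dimension in Theorem 4.3 depends on $T$ and on the schedule. Fixed momentum also fails on one fixed problem.

**Proposition 4.4.** *Let $\beta_{1,t}\equiv\beta_1\in[0,1)$, $\kappa>1$, $\tau=1/2$ and $\mu=(1-1/\kappa)(1-\beta_1)/16$. There is a smooth convex problem on $\mathbb R^2$, bounded below and with bounded stochastic gradients, on which the single-tensor top-$K$ method satisfies*

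$$\mathbb P\Big(\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2\ge\frac{\mu^3}{8}\Big)\ge\frac\mu8$$

*for every $T$, $\beta_2$, $\epsilon$ and sequence of step sizes.*

**Remark 4.4.** This contradicts the $\tilde O(T^{-1/2})$ rate of [2, Theorem 4.2] for every fixed $\beta_1$, once $\delta<\mu/16$. That proof applies a martingale inequality to terms containing $\phi_{t,i}(g_{t,i}-\nabla_if(x_t))$. These terms need not be centered, because $\phi_t$ depends on $g_t$.

## 5 Conclusion

With optimal tuning, MGUP-Adam loses a factor of exact order $\kappa(1+\sigma/\epsilon)$ against the optimal stochastic rate, and its momentum parameter must approach one.

The results have several limits. For a single tensor with both $\kappa$ and $\sigma/\epsilon$ large, our bounds leave the factor between their sum and their product. The lower bound uses high dimension and a very small constant $c$, and does not rule out a milder dependence on $\epsilon$ in fixed dimension. We do not treat weight decay, data-dependent schedules, or the Lion and Muon variants.

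## References

[1] K. Liang, L. Chen, B. Liu, Q. Liu. Cautious optimizers: Improving training with one line of code. arXiv:2411.16085.

[2] D. Chang, G. Yuan. MGUP: A momentum-gradient alignment update policy for stochastic optimization. NeurIPS 2025; arXiv:2606.17526.

[3] Z. Guo, Y. Xu, W. Yin, R. Jin, T. Yang. A novel convergence analysis for algorithms of the Adam family. arXiv:2112.03459.

[4] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.

[5] B. Wang, J. Fu, H. Zhang, N. Zheng, W. Chen. Closing the gap between the upper bound and the lower bound of Adam's iteration complexity. NeurIPS 2023.

[6] Y. Hong, J. Lin. On convergence of Adam for stochastic optimization under relaxed assumptions. NeurIPS 2024.

[7] H. Li, Y. Dong, Z. Lin. On the $O(\sqrt d/K^{1/4})$ convergence rate of AdamW measured by $\ell_1$ norm. arXiv:2505.11840.

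[8] T. Joo, W. Xia, C. Kim, M. Zhang, E. Ie. On surprising effectiveness of masking updates in adaptive optimizers. arXiv:2602.15322.

[9] O. AlSuwaidi, M. AlHajri, Y. Abdulrahman. AGAM: Alignment-gated momentum for deep learning optimization. arXiv:2612.49043.

[10] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR 2018.

[11] S. Heilman, S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519.

[12] J. Kim. Second-moment memory in coordinatewise Adam. arXiv:2608.15824.

[13] Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. arXiv:1910.01845.

[14] M. Crawshaw, M. Liu. Complexity lower bounds of adaptive gradient algorithms for non-convex stochastic optimization under relaxed smoothness. arXiv:2505.04599.

[15] X. Li, F. Orabona. A high probability analysis of adaptive SGD with momentum. arXiv:2007.14294.

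# Appendix

- Appendix A proves Proposition 4.4.
- Appendices B and C give the lemmas and proofs for Theorems 4.1 and 4.2.
- Appendices D and E give the construction, lemmas and proof for Theorem 4.3.

We write $y_+=\max(y,0)$ and $y_-=\max(-y,0)$.

## A Counterexample: Fixed Momentum Does Not Suffice

Let $a=1-\beta_1$. Write $x=(y,y')$, start at $(1,0)$, and set

$$f(x;\xi)=\mu\sqrt{1+y^2}+\langle\xi,x\rangle .$$

The sample $\xi$ equals $(-1,0)$ with probability $1/2$, and each of $(1,\pm2/a)$ with probability $1/4$. It has mean zero. Exactly one coordinate is selected at each step.

▶ **The selection.** Put $\bar b_t=\epsilon+\sqrt{1-\beta_2^t}$. Since $|g_{t,1}|\in[1-\mu,1+\mu]$,

$$(1-\mu)\bar b_t\le b_{t,1}\le(1+\mu)\bar b_t,\qquad |m_{t,1}|\le1+\mu,\qquad b_{t,2}\le(2/a)\bar b_t .$$

As $\mu\le1/16$, the first score is less than $2/\bar b_t$.

Condition on the past. If $\xi_t=(-1,0)$, the second score is zero and $g_{t,1}<0$. The first coordinate is then selected if $m_{t,1}<0$ and unselected if $m_{t,1}>0$. For at least one of the other two samples, $m_{t-1,2}g_{t,2}\ge0$. The second score is then at least $a(2/a)^2/b_{t,2}\ge2/\bar b_t$, so the first coordinate is unselected.

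▶ **The drift.** Let $Y=\sum_{r<t}a\beta_1^{t-r}\xi_{r,1}$. This variable is symmetric, and $|m_{t,1}-Y-a\xi_{t,1}|\le\mu$. If $I$ indicates that the first coordinate is selected, then

$$\mathbb E[m_{t,1}I]\le-\tfrac12\mathbb E(Y-a)_-+\tfrac14\mathbb E(Y+a)_++\mu=-\tfrac14\mathbb E(Y+a)_++\mu\le-\tfrac a4+\mu .$$

Hence $\mathbb E[\phi_{t,1}m_{t,1}]\le\gamma\mu+(\alpha-\gamma)(\mu-a/4)=-3\alpha\mu$.

Write $y_{t+1}-y_t=(\eta_t/\bar b_t)\,\omega_t$, where $\omega_t=-\phi_{t,1}m_{t,1}\bar b_t/b_{t,1}$. We have $|\omega_t|\le2\alpha$ and

$$|\omega_t+\phi_{t,1}m_{t,1}|\le\alpha(1+\mu)\frac{\mu}{1-\mu}\le2\alpha\mu,$$

so $\mathbb E\omega_t\ge\alpha\mu$. With $S=\sum_{r<t}\eta_r/\bar b_r$, this gives $\mathbb E(y_t-1)\ge\alpha\mu S$ and $y_t-1\le2\alpha S$. Therefore $\mathbb P(y_t\ge1)\ge\mu/2$ for every $t$, and $\mathbb E\|\nabla f(x_t)\|^2\ge\mu^3/4$.

The time average of $\|\nabla f(x_t)\|^2$ is at most $\mu^2$ and has mean at least $\mu^3/4$. It is thus at least $\mu^3/8$ with probability at least $\mu/8$. ∎

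## B Upper-Bound Lemmas

### B.1 Definition

Let $G_t=\nabla f(x_t)$, $\zeta_t=g_t-G_t$, $h_t=\alpha\eta_t/\epsilon$ and $D_t=\operatorname{diag}(\eta_t\phi_t/b_t)\preceq h_tI$. Write $\|y\|_{D}^2=\langle y,Dy\rangle$. In both (S1) and (S2), $h_t$ is nonincreasing and $h_t\le a_{t+1}/(2L)$.

Split $m_t-G_t=e_t+\ell_t$, where $e_0=0$ and $e_t=(1-a_t)e_{t-1}+a_t\zeta_t$. Then

$$\ell_1=-(1-a_1)G_1,\qquad \ell_{t+1}=(1-a_{t+1})(\ell_t+G_t-G_{t+1}).$$

Finally, define

$$\Xi=2\Delta+\sum_{t=1}^Th_t\|e_t\|^2,\qquad Z_t^2=(1-\beta_2)\sum_{r\le t}\beta_2^{t-r}\|\zeta_r\|^2,\qquad U_t^2=(1-\beta_2)\sum_{r\le t}\beta_2^{t-r}\|G_r\|^2,$$

and $B_t=\epsilon+Z_t+U_t$. Minkowski's inequality gives $\|b_t\|_\infty\le B_t$.

### B.2 Lemmas

**Lemma B.1.** *On every sample path,*

$$\max_{t\le T}\|G_t\|^2\le2L\Xi,\qquad \frac1T\sum_{t=1}^T\frac{\|G_t\|^2}{\|b_t\|_\infty}\le\frac{2\kappa\,\Xi}{\epsilon Th_T}.$$

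*Proof.* Let $p_t=x_{t+1}-x_t=-D_tm_t$, so that $\|p_t\|^2\le h_t\|m_t\|_{D_t}^2$. Smoothness gives

$$
\begin{aligned}
f(x_{t+1})-f(x_t)&\le-\tfrac12\|G_t\|_{D_t}^2-\tfrac12\|m_t\|_{D_t}^2+\tfrac12\|e_t+\ell_t\|_{D_t}^2+\tfrac L2\|p_t\|^2\\
&\le-\tfrac12\|G_t\|_{D_t}^2+h_t\|e_t\|^2+h_t\|\ell_t\|^2+\Big(\frac L2-\frac1{2h_t}\Big)\|p_t\|^2 .
\end{aligned}
$$

By convexity of the squared norm,

$$\|\ell_{t+1}\|^2\le(1-a_{t+1})\|\ell_t\|^2+L^2\|p_t\|^2/a_{t+1}.$$

Set $\Phi_t=f(x_t)-f^*+\|\ell_t\|^2/(2L)$. In the resulting bound on $\Phi_{t+1}-\Phi_t$, the coefficients of $\|\ell_t\|^2$ and $\|p_t\|^2$ are

$$h_t-\frac{a_{t+1}}{2L}\le0\qquad\text{and}\qquad\frac L2+\frac L{2a_{t+1}}-\frac1{2h_t}\le0 .$$

Thus $\Phi_{t+1}+\frac12\|G_t\|_{D_t}^2\le\Phi_t+h_t\|e_t\|^2$.

The standard inequality $\|\nabla f\|^2\le2L(f-f^*)$ gives $\Phi_1\le2\Delta$. Summing yields $\Phi_t\le\Xi$ and $\sum_t\|G_t\|_{D_t}^2\le2\Xi$. Both claims follow, since $D_t\succeq h_T\epsilon/(\kappa\|b_t\|_\infty)\,I$. ∎

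**Lemma B.2.** *On every sample path, $\sum_tB_t\le2\sum_t(\epsilon+Z_t)+2\sum_t\|G_t\|^2/B_t$.*

*Proof.* Since $B_t\ge\sqrt{\beta_2}B_{t-1}$,

$$\frac{U_t^2}{B_t}\le\sqrt{\beta_2}\,\frac{U_{t-1}^2}{B_{t-1}}+(1-\beta_2)\frac{\|G_t\|^2}{B_t}.$$

Summing gives $\sum_tU_t^2/B_t\le(1+\sqrt{\beta_2})\sum_t\|G_t\|^2/B_t$. Moreover, $U_t^2/B_t\ge U_t-(\epsilon+Z_t)=B_t-2(\epsilon+Z_t)$. ∎

## C Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** We have $\mathbb E\|e_t\|^2\le(1-a_t)^2\mathbb E\|e_{t-1}\|^2+a_t^2\sigma^2$. Both schedules satisfy $(1-a_t)a_{t-1}\le a_t$ for $t\ge2$, so induction gives $\mathbb E\|e_t\|^2\le a_t\sigma^2$. Substituting either schedule yields $2\mathbb E\Xi/(Th_T)\le R_T$. By Lemma B.1,

$$\frac1T\sum_t\mathbb E\frac{\|G_t\|^2}{\|b_t\|_\infty}\le\frac{\kappa R_T}{\epsilon}.$$

Part (a) follows from $\|b_t\|_\infty\le\epsilon+M$. For part (b),

$$\Big(\frac1T\sum_t\mathbb E\|G_t\|\Big)^2\overset{(\circ)}\le\Big(\frac1T\sum_t\mathbb E\frac{\|G_t\|^2}{B_t}\Big)\Big(\frac1T\sum_t\mathbb EB_t\Big)\overset{(\star)}\le\frac{\kappa R_T}\epsilon\Big(2(\epsilon+\sigma)+\frac{2\kappa R_T}\epsilon\Big).$$

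Here $(\circ)$ is the Cauchy–Schwarz inequality, and $(\star)$ uses Lemma B.2 and $\mathbb EZ_t\le\sigma$. ∎

**Proof of Theorem 4.2.** We use [15, Lemma 1]. Let $Q_t$ be martingale differences and $s_t$ be predictable, with $\mathbb E[\exp(Q_t^2/s_t^2)\mid\text{past}]\le e$. Then for each $\lambda>0$, with probability at least $1-\delta'$,

$$\sum_tQ_t\le\tfrac34\lambda\sum_ts_t^2+\lambda^{-1}\log(1/\delta').$$

Put $\iota=\log(3/\delta)$ and $S=\sum_{t\le T}\|e_t\|^2$. Each of the following three bounds fails with probability at most $\delta/3$:

$$\sum_t\langle e_{t-1},\zeta_t\rangle\le\frac S4+3\sigma^2\iota,\qquad\sum_t\|\zeta_t\|^2\le\sigma^2(T+\iota),\qquad\max_{t\le T}Z_t^2\le\sigma^2\Big(1+(1-\beta_2)\log\frac{3T}\delta\Big).$$

The first is the cited lemma with $s_t=\sigma\|e_{t-1}\|$ and $\lambda=1/(3\sigma^2)$. For the others, conditional Jensen gives $\mathbb E\exp(\sum_r\theta_r\|\zeta_r\|^2/\sigma^2)\le\exp(\sum_r\theta_r)$ whenever all $\theta_r\in[0,1]$. Apply Markov's inequality with $\theta_r=1$, and then with $\theta_r=\beta_2^{t-r}$ and a union bound over $t$.

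Expanding $\|e_t\|^2$ and summing gives

$$S\le2(1-a)\sum_t\langle e_{t-1},\zeta_t\rangle+a\sum_t\|\zeta_t\|^2 .$$

When the three bounds hold, it follows that $S\le2a\sigma^2T+14\sigma^2\iota$. Hence $\Xi\le6\Delta+7a\sigma^2\iota/L\le8\Delta$, by the condition on $T$. Lemma B.1 now gives $U_t\le4\sqrt{L\Delta}$ and

$$\frac1T\sum_t\|G_t\|^2\le\frac{\max_tB_t}{\epsilon}\cdot\frac{32\kappa L\Delta}{aT}.$$

Substituting $a=a_*$ and the bounds on $Z_t$ and $U_t$ completes the proof. ∎

## D Lower-Bound Lemmas

We first run the method on a prescribed random sequence of gradients, which we call the *model process*. Appendix E builds a problem that produces this sequence.

### D.1 Definition

▶ **Normalization.** Dividing $m_t$ by $1-\prod_{r\le t}(1-a_r)$ preserves the ranking. It gives a recursion of the same form whose first weight is one. Absorbing this factor and $\alpha$ into $\eta_t$, we may assume $a_1=1$, $\alpha=1$ and $\gamma=1/\kappa\le1/4$. Put $h_t=\eta_t/\epsilon$. Then

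$$m_t=\sum_{r\le t}w_{t,r}g_r,\qquad w_{t,r}=a_r\prod_{r<j\le t}(1-a_j),\qquad\sum_{r\le t}w_{t,r}=1 .$$

Let $W_t=\sum_rw_{t,r}^2\ge1/t$. If the original momentum parameter is a constant $\beta_1$, then

$$W_t=\frac{1-\beta_1}{1+\beta_1}\cdot\frac{1+\beta_1^t}{1-\beta_1^t}\ge\frac{1-\beta_1}2.\tag{1}$$

▶ **Constants.** Define the absolute constants

$$\delta_0=10^{-4},\qquad\Gamma=1000,\qquad A=60(2\Gamma+60),\qquad C_1=204\Gamma A,\qquad J=(4000(C_1+1))^2 .$$

For a level $\mu>0$, put

$$s=\frac{\sigma}{12\sqrt{J+3}},\qquad H=\frac{60A}L,\qquad N=\Big\lfloor\frac{\delta_0^2s^2}{2A^2\mu^2}\Big\rfloor .$$

"For small $\mu$" means for $\mu\le\mu_0$, where $\mu_0$ depends on neither $T$ nor the schedule. We assume this throughout, so in particular $N\ge1$. The dimension is governed by an integer $n$, and $o(1)$ refers to $n\to\infty$ with everything else fixed.

▶ **Types of step.** Let $\nu_t^-=s\sqrt{W_t-a_t^2}$. Step $t$ is *gated* if $a_ts\ge\Gamma(\mu+\nu_t^-)$, and *plain* otherwise. Set $\nu_t=a_ts$ at gated steps and $\nu_t=\nu_t^-$ at plain steps. In both cases

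$$s\sqrt{W_t}\le(\Gamma+1)(\mu+\nu_t).\tag{2}$$

At plain steps we also have

$$a_t\mu\le\frac{\Gamma\mu}{s}(\mu+\nu_t).\tag{3}$$

▶ **Windows.** Let $z_t=\sum_{r<t}h_r$, and associate with step $t$ the interval $[z_t,z_{t+1}]$. The *mass* of a set of steps is the sum of their $h_t$.

Split $1,\dots,T$ into consecutive windows. Close a window as soon as its mass reaches $H$, it has $N$ steps, or it contains $T$. A window is *heavy* if its mass $H'$ is at least $H$.

Define a continuous profile $\psi:[0,z_{T+1}]\to[-1,1]$ that vanishes outside the following tents. A tent is an isosceles triangle of base $H'/3$ and height $\pm1$. In each heavy window:

- If some step has $h_t\ge H'/3$, put one negative tent inside the interval of one such step.
- Otherwise, put tents of opposite signs on the first and last thirds of the window's interval. Lemma D.1 chooses their order.

The profile is $(6/H)$-Lipschitz. A step is *neutral* if $\nu_t\le\mu/100$ and $\psi>0$ somewhere on its interval. All other steps are *fast*. Neutral steps are plain. No step sees both signs of $\psi$, so all steps under a negative tent are fast.

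▶ **A family of laws.** For $|\lambda|\le(A+1)\mu$ and $\pi\in\{0,1\}$, let $\mathcal L(\lambda,\pi)$ be the following law on $\{\mu,-\mu,2s,-s\}$. It gives mass $15/16$ to $\{\mu,-\mu\}$. This mass lies entirely on $\mu$ if $\pi=1$, and is split evenly if $\pi=0$. The remaining mass is divided between $2s$ and $-s$ so that the mean is $\lambda$.

As $\mu/s\to0$, the mass at $2s$ tends to $1/48$ and the variance tends to $s^2/8$. So for small $\mu$ the law exists, and $X\sim\mathcal L(\lambda,\pi)$ satisfies

$$\mathbb P(X=2s)\ge\tfrac1{50},\qquad s^2/9\le\operatorname{Var}X\le s^2/4,\qquad|X-\lambda|\le3s.\tag{4}$$

▶ **The model process.** Let $K=2(J+3)n$ with $n\ge2$. The main tensor has $d'=\lceil K/\tau\rceil\ge2K$ entries, so $\lfloor\tau d'\rfloor=K$. It contains the four blocks below. A coordinate in one of them receives the gradient $X_t/\sqrt n$, independently over coordinates and times.

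| Block | Size | Law of $X_t$ |
|---|---|---|
| Climb $\mathsf C$ | $n$ | $\mathcal L(\mu(1+A\psi(z_t)),\pi_t)$, with $\pi_t=1$ at fast steps and $\pi_t=0$ at neutral steps |
| Drift $\mathsf D$ | $Jn$ | $\mathcal L(-\mu/\sqrt J,1)$ |
| Slow $\mathsf S$ | $n$ | $(2\kappa-1)\sqrt\kappa\mu$ with probability $1/\kappa$, otherwise $-\sqrt\kappa\mu$ |
| Gates | $3K/2$ | $\pm\frac32s$ with equal probabilities at gated steps, and $0$ at plain steps |

Two more coordinates, the *pair*, receive $\theta+\frac\sigma2\varepsilon_t$ and $\theta-\frac\sigma2\varepsilon_t$, where the $\varepsilon_t$ are independent random signs.

- In layout 1 the pair belongs to the main tensor, and we set $\bar\phi=1$.
- In layout 2 the pair forms the two scalar tensors. They are never selected, since $\lfloor\tau\rfloor=0$, and we set $\bar\phi=1/\kappa$.

Define $\theta>0$ by $\bar\phi\,\theta^2=(1+\sigma/\epsilon)\mu^2$. All remaining coordinates receive zero gradients. The blocks $\mathsf C,\mathsf D,\mathsf S$ and the pair together have at most $K/2$ coordinates. The process starts at $x_1=0$.

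For a coordinate in a block, write

$$\bar X_t=\sum_{r\le t}w_{t,r}X_r=Y_t+a_tX_t ,$$

where $Y_t$ is independent of $X_t$. Its score is $\bar X_tX_t/(nb_{t,i})$. Since $|X_t|\le2s$ for small $\mu$, we have $\epsilon\le b_{t,i}\le\epsilon+2s/\sqrt n$. For $\mathsf Q\in\{\mathsf C,\mathsf D,\mathsf S\}$, define the velocities

$$\hat V_t^{\mathsf Q}=\frac1{|\mathsf Q|}\sum_{i\in\mathsf Q}\phi_{t,i}\bar X_{t,i}\frac{\epsilon}{b_{t,i}},\qquad V_t^{\mathsf Q}=\mathbb E\hat V_t^{\mathsf Q}.$$

### D.2 The momentum does not see the tents

Let $\lambda_0=\mu$ for $\mathsf C$ and $\lambda_0=-\mu/\sqrt J$ for $\mathsf D$.

**Lemma D.1.** *The tents can be ordered so that, in $\mathsf C$ and $\mathsf D$ and for every $t$,*

$$|\mathbb E\bar X_t-\lambda_0|\le\delta_0s\sqrt{W_t},\qquad|\mathbb EY_t-\lambda_0|\le a_t\mu+\delta_0\nu_t^-.\tag{5}$$

*Proof.* Let $\bar\psi_t=\sum_rw_{t,r}\psi(z_r)$, with $\bar\psi_0=W_0=0$. We maintain $\bar\psi_p^2\le NW_p$ at the last step $p$ of each window. For $t$ in the next window, put $\Pi=\prod_{p<j\le t}(1-a_j)$ and $\omega=\sum_{p<r\le t}w_{t,r}\psi(z_r)$. Then

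$$\bar\psi_t=\Pi\bar\psi_p+\omega,\qquad\omega^2\le N\sum_{p<r\le t}w_{t,r}^2,\qquad W_t=\Pi^2W_p+\sum_{p<r\le t}w_{t,r}^2 .$$

Thus $\bar\psi_t^2\le2NW_t$ throughout the window.

If the window has two tents, exchanging them changes the sign of $\omega$. Otherwise $\omega=0$. We can therefore arrange $\omega\bar\psi_p\le0$ at the last step of the window, which continues the induction.

In $\mathsf C$ we get $|\mathbb E\bar X_t-\mu|\le A\mu\sqrt{2NW_t}\le\delta_0s\sqrt{W_t}$. In $\mathsf D$, $\mathbb E\bar X_t=\lambda_0$. The second claim follows from $Y_1=0$, $Y_t=(1-a_t)\bar X_{t-1}$ and $\nu_t^-=(1-a_t)s\sqrt{W_{t-1}}$. ∎

### D.3 Which coordinates are selected

At a gated step, call a coordinate *typical* if $|Y_t|\le\nu_t/10$.

**Lemma D.2.** *(a) At a plain step, a coordinate of $\mathsf C\cup\mathsf D\cup\mathsf S$ is selected if $\bar X_tX_t>0$, and unselected if $\bar X_tX_t<0$.*

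*(b) At a gated step, the gates and the coordinates of $\mathsf C\cup\mathsf D$ satisfy $\mathbb EY_t^2\le4\nu_t^2/\Gamma^2$. With probability $1-o(1)$, no coordinate of $\mathsf S$ is selected, and the selected typical coordinates of $\mathsf C\cup\mathsf D$ are exactly those with $X_t=2s$.*

*Proof.* (a) At most $K/2$ scores are nonzero, and at least $3K/2$ are zero.

(b) By (4) and (5), $(\mathbb EY_t^2)^{1/2}\le2(\mu+\nu_t^-)\le2\nu_t/\Gamma$ in $\mathsf C\cup\mathsf D$. For a gate, $(\mathbb EY_t^2)^{1/2}\le\frac32\nu_t^-$, so the same bound holds. Each of these coordinates is thus atypical with probability at most $4\cdot10^{-4}$. By independence, at least $90\%$ of the gates are typical with probability $1-o(1)$.

In units of $\nu_ts$, the product $\bar X_tX_t=a_tX_t^2+Y_tX_t$ is

- between $2.1$ and $2.4$ for a typical gate;
- at least $3.8$ for a typical coordinate with $X_t=2s$;
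- at most $1.1$ for any other typical coordinate of $\mathsf C\cup\mathsf D$;
- at most $4\kappa^3\mu^2/(\nu_ts)\le1$ in $\mathsf S$, for small $\mu$, since $\nu_t\ge\mu$.

For large $n$ the denominators $b_{t,i}$ preserve these gaps. Coordinates of the last two kinds rank below more than $K$ typical gates. A coordinate of the second kind can be outranked only by $\mathsf C,\mathsf D,\mathsf S$, the pair and the atypical gates. These number at most $K/2+0.15K<K$. ∎

### D.4 Velocities

**Lemma D.3.** *For large $n$ and every $t\le T$,*

$$V_t^{\mathsf D}\ge\frac{\nu_t}{2000}-\frac\mu{\sqrt J},\qquad\sqrt\kappa\,V_t^{\mathsf S}\le5\mu+\nu_t,\qquad\frac25\mu\le V_t^{\mathsf C}\le2\Gamma(\mu+\nu_t).$$

*Moreover, $V_t^{\mathsf C}\ge\frac45\mu$ at fast steps and $V_t^{\mathsf C}\le\frac7{10}\mu$ at neutral steps.*

*Proof.* By (2), (4) and (5), $V_t^{\mathsf C}\le\mathbb E|\bar X_t|\le\mu+s\sqrt{W_t}\le2\Gamma(\mu+\nu_t)$.

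For the other bounds, drop the index $t$. Replacing $\epsilon/b_i$ by one changes each velocity by $o(1)$. It suffices to prove the bounds, with positive slack, for $\mathbb E[\phi\bar X]$ at each coordinate.

▶ **Plain steps, blocks $\mathsf C$ and $\mathsf D$.** Let $\Psi_\pm(y)=\frac{1+\gamma}2y\pm\frac{1-\gamma}2|y|$. These functions have slopes in $[\gamma,1]$. By Lemma D.2(a), $\phi\bar X=\Psi_{\operatorname{sign}X}(Y+aX)$.

Since $\Psi_{\operatorname{sign}X}(aX)=aX$, the quantity $\phi\bar X-aX$ always lies between $0$ and $Y$, as do $\Psi_\pm(Y)$. When $X=\pm\mu$, it is within $a\mu$ of $\Psi_\pm(Y)$. The other values of $X$ have total probability $1/16$. Averaging gives

$$\Big|\mathbb E[\phi\bar X]-\frac{1+\gamma}2\mathbb EY-\pi\frac{1-\gamma}2\mathbb E|Y|\Big|\le\frac1{16}\mathbb E|Y|+(A+2)a\mu.\tag{6}$$

Put $\omega=\delta_0(\nu+|\lambda_0|)$. For small $\mu$, (3) gives $(A+2)a\mu\le\omega$. Then (5) gives $|\mathbb EY-\lambda_0|\le2\omega$.

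We next show that $\mathbb E|Y|\ge\nu/60$. We may assume $\nu>0$. Let $Z=Y-\mathbb EY$. By (4), $\nu^2/9\le\mathbb EZ^2\le\nu^2/4$ and

$$\mathbb EZ^4\le3(\mathbb EZ^2)^2+9\nu^2\mathbb EZ^2\le10\nu^2\mathbb EZ^2 .$$

Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\nu/30$. Finally, $\mathbb E|Z|\le2\mathbb E|Y|$.

If $\pi=1$, write $\frac{1-\gamma}2-\frac1{16}=\frac1{16}+(\frac38-\frac\gamma2)$. In (6), use $\mathbb E|Y|\ge\nu/60$ on the first part and $\mathbb E|Y|\ge\mathbb EY$ on the second:

$$\mathbb E[\phi\bar X]\ge\frac78\lambda_0+\frac\nu{960}-3\omega\ge\frac78\lambda_0-3\delta_0|\lambda_0|+\frac\nu{2000}.$$

This proves the bounds for $\mathsf D$ and for fast steps of $\mathsf C$.

At a neutral step $\nu\le\mu/100$. Hence $|\mathbb EY-\mu|\le0.0003\mu$ and $\mathbb E|Y|\le1.006\mu$. Since $\frac{1+\gamma}2\in[\frac12,\frac58]$, (6) gives $0.43\mu\le\mathbb E[\phi\bar X]\le0.69\mu$.

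▶ **Gated steps, blocks $\mathsf C$ and $\mathsf D$.** A typical coordinate with $X=2s$ has $\bar X\ge1.9\nu$. An atypical coordinate has $|\bar X|\le21|Y|\le210Y^2/\nu$. By Lemma D.2(b),

$$\mathbb E[\bar X\mathbf 1_{\text{selected}}]\ge\frac{1.9\nu}{50}(1-4\cdot10^{-4})-\frac{840\nu}{\Gamma^2}-o(1)\ge0.037\nu .$$

Also $\mathbb E\bar X\ge-0.002\nu$, by (5) and $\mu+\nu^-\le\nu/\Gamma$. Therefore

$$\mathbb E[\phi\bar X]=\gamma\,\mathbb E\bar X+(1-\gamma)\,\mathbb E[\bar X\mathbf 1_{\text{selected}}]\ge\nu/40\ge25\mu,$$

which implies the required bounds.

▶ **Block $\mathsf S$.** Here $\mathbb EX=\sqrt\kappa\mu$ and $\mathbb E|Y|\le\mathbb E|X|\le3\sqrt\kappa\mu$. At a plain step, $\phi\bar X\le\gamma\bar X+|\bar X|\mathbf 1_{X>0}$. So, by (3) and for small $\mu$,

$$\sqrt\kappa\,\mathbb E[\phi\bar X]\le4\mu+2\kappa a\mu\le4.5\mu+\nu .$$

At a gated step, Lemma D.2(b) gives $\sqrt\kappa\,\mathbb E[\phi\bar X]=\mu+o(1)$. ∎

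**Lemma D.4.** *With probability $1-o(1)$, $|\hat V_t^{\mathsf Q}-V_t^{\mathsf Q}|\le n^{-1/3}$ for all $t\le T$ and all $\mathsf Q\in\{\mathsf C,\mathsf D,\mathsf S\}$.*

*Proof.* Each $\hat V_t^{\mathsf Q}$ is a function of $O(n)$ independent gradient histories, counting the pair as one. Replacing one history changes the scores of at most two coordinates, and the selection of at most two others. Each summand has absolute value at most $2s$, so $\hat V_t^{\mathsf Q}$ changes by $O(1/n)$. The Efron–Stein inequality gives variance $O(1/n)$. Chebyshev's inequality and a union bound finish the proof. ∎

### D.5 The pair descends slowly

**Lemma D.5.** *Let $P(x)$ be the sum of the two pair coordinates. For large $n$, on every sample path,*

$$\theta\big(P(x_t)-P(x_{t+1})\big)\le h_t(48\mu^2+\mu\nu_t).$$

*Proof.* The two momenta are $\theta\pm q$ for some $|q|\le\sigma/2$. Put $\rho=\sqrt{1-\beta_2^t}$ and $\underline b=\epsilon+\rho\sigma/4$. For small $\mu$ we have $\theta\le\sigma/4$. The two denominators $b_\pm$ are then at least $\underline b$ and differ by at most $2\theta\rho$. Since $|q|\rho\le2\underline b$,

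$$\frac{\theta+q}{b_+}+\frac{\theta-q}{b_-}\le\frac{2\theta}{\underline b}+\frac{2\theta\rho|q|}{\underline b^2}\le\frac{6\theta}{\underline b}.$$

We claim that the same sum with masks is at most $6\bar\phi\theta/\underline b$. This is immediate in layout 2. It is also immediate when $|q|\le\theta$, since both terms are then nonnegative.

In the remaining case, the two scores are nonzero and have the same sign. They range over a finite set that does not depend on $n$, while all other scores are $O(1/n)$. For large $n$ they are the two largest or the two smallest. The two masks therefore agree, which proves the claim.

The left side of the lemma is thus at most $6h_t\mu^2(\epsilon+\sigma)/\underline b$. If $\rho\ge1/2$, this is at most $48h_t\mu^2$. Otherwise $t\le1/(1-\beta_2)$, so $W_t\ge1-\beta_2$. For small $\mu$, (2) then gives $\nu_t\ge6(1+\sigma/\epsilon)\mu$, and the left side is at most $h_t\mu\nu_t$. ∎

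### D.6 The climb block gains height

Let $\lambda(z)=\mu(1+A\psi(z))$, and let $V(z)=V_t^{\mathsf C}$ on $[z_t,z_{t+1})$. Let $H_t^{\rm out}$ be the mass of those steps $r\le t$ that do not belong to a heavy window completed by time $t$.

**Lemma D.6.** *For large $n$ and every $t\le T$, we have $H_t^{\rm out}\le H(T/N+2)$ and*

$$-\int_0^{z_{t+1}}\lambda V\,dz\ge\sum_{r\le t}h_r(60\mu^2-C_1\mu\nu_r)-C_1\mu^2H_t^{\rm out}.$$

*Proof.* At most $T/N+1$ windows are not heavy, and each has mass below $H$. A proper initial part of any window also has mass below $H$. This proves the first claim.

Take a completed heavy window of mass $H'$. Each of its tents has area $H'/6$. By Lemma D.3, $V\ge\frac45\mu$ under the negative tent. A step under the positive tent, if there is one, is either neutral or has $\mu<100\nu_r$. In both cases $V\le\frac7{10}\mu+202\Gamma\nu_r$. Over this window, therefore,

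$$-\int\psi V\ge\frac{\mu H'}{60}-202\Gamma\sum h_r\nu_r,\qquad\int V\le2\Gamma\mu H'+2\Gamma\sum h_r\nu_r .$$

Since $A/60-2\Gamma=60$, the window contributes at least $60\mu^2H'-C_1\mu\sum h_r\nu_r$.

Any other step contributes at least $-2\Gamma(A+1)\mu(\mu+\nu_r)h_r$. The second claim follows because $2\Gamma(A+1)+60\le C_1$. ∎

## E Proof of Theorem 4.3

For the first statement take $\mu^2=\min\{c\sigma\sqrt{L\Delta/T},\mu_0^2\}$. For the second take $\mu^2=\min\{c(1-\beta_1)\sigma^2,\mu_0^2\}$.

▶ **Step 1: A function along the climb.** Put $y(z)=-\int_0^zV$ and $y_t=y(z_t)$. The function $y$ decreases at speed at least $\frac25\mu$. Define $F_0$ by $F_0(0)=0$, by $F_0'(y(z))=\lambda(z)$, and by $F_0'=\mu$ outside the range of $y$. Then

$$F_0(y_{t+1})=-\int_0^{z_{t+1}}\lambda V\,dz,\qquad\operatorname{Lip}(F_0')\le\frac{6A\mu/H}{2\mu/5}=\frac L4 .$$

We make the derivative constant near each $y_t$. Choose $r_0>0$, independently of $n$, with $r_0<\frac\mu{10}\min_th_t$ and $Lr_0^2(T+1)\le\Delta/8$. Let $\varpi$ equal $y_t$ within distance $r_0$ of $y_t$, equal the identity at distance at least $2r_0$ from all the $y_t$, and be linear in between. It is 2-Lipschitz and moves points by at most $r_0$.

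Define $F(0)=0$ and $F'=F_0'\circ\varpi$. Then $F'$ is $(L/2)$-Lipschitz, equals $\lambda(z_t)$ on $[y_t-r_0,y_t+r_0]$, and satisfies $|F-F_0|\le\Delta/8$.

▶ **Step 2: The objective.** For a block $\mathsf Q$, write $y^{\mathsf Q}(x)=n^{-1/2}\sum_{i\in\mathsf Q}x_i$. Set

$$f_0(x)=F(y^{\mathsf C}(x))-\frac\mu{\sqrt J}\,y^{\mathsf D}(x)+\sqrt\kappa\mu\,y^{\mathsf S}(x)+\theta P(x).$$

This function is $(L/2)$-smooth, and everywhere

$$\|\nabla f_0\|^2=(F')^2+\mu^2+\kappa\mu^2+2\theta^2\ge\Lambda'\mu^2.\tag{7}$$

Since $|F'|\le(A+1)\mu$, for small $\mu$ we also have $\|\nabla f_0\|^2\le\min\{L\Delta/2,\sigma^2/100\}$.

Let $\chi$ be the identity on $[-\Delta/2,\infty)$. Let $\chi'$ rise linearly from $0$ at $-3\Delta/2$ to $1$ at $-\Delta/2$, and vanish below $-3\Delta/2$. Put $f=\chi\circ f_0$. Then $f(0)=0$, $f\ge-\Delta$, and

$$\operatorname{Lip}(\nabla f)\le L/2+\sup\|\nabla f_0\|^2/\Delta\le L .$$

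So Assumptions 4.1 and 4.2 hold. Moreover, $\nabla f=\nabla f_0$ wherever $f_0\ge-\Delta/2$.

▶ **Step 3: The model process stays above $-\Delta/2$.** Let $\mathcal E$ be the event in Lemma D.4. At step $t$, $y^{\mathsf Q}$ changes by $-h_t(|\mathsf Q|/n)\hat V_t^{\mathsf Q}$. On $\mathcal E$ this gives $y^{\mathsf C}(x_t)=y_t+o(1)$. By Lemmas D.3 and D.5, the other three terms of $f_0$ change at step $t$ by at least

$$h_t\big((2C_1+2)\mu\nu_t-\mu^2\big),\qquad-h_t(5\mu^2+\mu\nu_t),\qquad-h_t(48\mu^2+\mu\nu_t),$$

up to $o(1)$. Add these to the bound of Lemma D.6 and use $60\ge1+5+48$. For large $n$, on $\mathcal E$ and for every $t\le T$,

$$f_0(x_{t+1})\ge C_1\mu\Big(\sum_{r\le t}h_r\nu_r-\mu H_t^{\rm out}\Big)-\frac\Delta4 .\tag{8}$$

For the first statement, $N\ge\delta_0^2s^2/(4A^2\mu^2)$. Lemma D.6 then gives, for an absolute constant $C_2$,

$$C_1\mu^2H_t^{\rm out}\le C_2\Big(\frac{T\mu^4}{L\sigma^2}+\frac{\mu^2}L\Big)\le C_2\Big(c^2\Delta+\frac{\mu_0^2}L\Big)\le\frac\Delta4,$$

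provided $c$ and $\mu_0$ are small enough.

For the second statement, (1) and (2) give $\nu_r\ge\mu$ for all $r$, provided $c$ is a small enough absolute constant. The bracket in (8) is then nonnegative.

In both cases $f_0(x_t)\ge-\Delta/2$ for all $t\le T$ on $\mathcal E$. Fix $n$ so large that all the preceding bounds hold, that $\mathbb P(\mathcal E)\ge1/2$, and that $|y^{\mathsf C}(x_t)-y_t|\le r_0$ on $\mathcal E$. If $\tilde g_t$ denotes the model gradient, then on $\mathcal E$

$$\nabla f(x_t)=\nabla f_0(x_t)=\mathbb E\tilde g_t\qquad(t\le T).\tag{9}$$

▶ **Step 4: Sample losses.** It remains to produce the model gradients from i.i.d. samples. The model has finitely many outcomes. Let $\mathcal P$ be the finite set of points that it visits on $\mathcal E$ at times $t\le T$. The intervals $[y_t-r_0,y_t+r_0]$ are disjoint, so each $p\in\mathcal P$ has a unique visiting time $t(p)$.

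Choose $\varrho>0$ so that the balls of radius $\varrho$ around these points are disjoint, and let

$$\Theta(y)=(1-\|y\|^2/\varrho^2)_+^2\,y .$$

This map is $C^1$ and $D\Theta(0)=I$. With $u=\|y\|^2/\varrho^2\le1$, its Jacobian is symmetric with eigenvalues $(1-u)^2$ and $(1-u)(1-5u)$. Hence $\|D\Theta\|\le1$.

Let a sample $\xi=(\xi^{(1)},\dots,\xi^{(T)})$ be a copy of the whole model noise $(\tilde g_t-\mathbb E\tilde g_t)_{t\le T}$. Define

$$f(x;\xi)=f(x)+\sum_{p\in\mathcal P}\big\langle\xi^{(t(p))},\Theta(x-p)\big\rangle .$$

The losses and their gradients are unbiased. The four blocks contain at most $4(J+3)n$ coordinates, each with noise of size at most $3s/\sqrt n$. Adding the pair,

$$\|\xi^{(t)}\|^2\le36(J+3)s^2+\sigma^2/2=3\sigma^2/4 .$$

Thus Assumptions 4.3 and 4.4 hold, and $\|\nabla f(x;\xi)\|\le\sigma$ everywhere.

Draw $\xi_1,\dots,\xi_T$ independently. The sequence $(\xi_t^{(t)})_t$ has the law of the model noise, so we may use it to drive the model process. On $\mathcal E$, (9) shows that at each model iterate

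$$\nabla f(x_t;\xi_t)=\mathbb E\tilde g_t+\xi_t^{(t)}=\tilde g_t .$$

By induction, the method run on $f(\cdot\,;\xi)$ coincides with the model process on $\mathcal E$. By (7) and (9), $\min_{t\le T}\|\nabla f(x_t)\|^2\ge\Lambda'\mu^2$ with probability at least $1/2$. ∎
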